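\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{obsvn}{Observation}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\dens}{dens}

\title[A square-root capacity law]{A Square-Root Capacity Law for Static Scheduling of Networked Control Systems over Lossy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to a square-root term, how many channel slots are needed to stabilize a Networked Control System (NCS) in mean square by static scheduling. The plants are discrete-time linear systems of arbitrary orders with given feedback gains. At most $M$ loops are served at a time, packets are lost independently over time with positive probabilities, and each loop is mean-square stable when it is always served. We assign to each plant a critical access rate that depends on this plant alone, and call the sum $R$ of these rates the load. Stabilization requires $R<M$, and a periodic policy achieves it whenever $R\le M-(\sqrt{2\ln\kappa}+2)\sqrt M$. Here $\kappa$ is the largest ratio of $\ln(1/\text{loss probability})$ to closed-loop decay rate. If plants of unbounded order are allowed, this statement becomes false for large $\kappa$ and $M$ when $+2$ is replaced by $-2$, and on a lossless channel no positive bound on the load is sufficient. For rational data and invertible, non-resonant open-loop matrices, we also show that on a lossy channel the critical rates and the optimal decay rate of the NCS are computable.
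\end{abstract}
\maketitle

\section{Introduction}\label{s:intro}

In a large Networked Control System (NCS), many feedback loops compete for a small number of channel slots. Whoever dimensions the network needs to know how many slots are enough. Real-time scheduling and telephone engineering answer such questions by a utilization test: each user has a demand, the demands are added, and the sum is compared with the capacity. A control loop has no evident demand. Its stability depends on a product of non-commuting matrices, and hence on the timing of its accesses as well as on their number.

In this paper we consider $N$ open-loop unstable linear plants with given controllers, of which at most $M$ are served at any time. The scheduling policy is \emph{static}, that is, fixed in advance, and packets may be lost. We prove that a utilization test exists, that it is exact up to a margin of order $\sqrt M$, and that the margin cannot be reduced in general.

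The usual designs charge a plant its open-loop growth rate while it waits, and credit it its closed-loop decay rate while it is served. This is done with common Lyapunov functions in \cite{Hristu}, and with average dwell time in \cite{Lin}. Kundu and Quevedo \cite{KQ} do it with $T$-contractive cycles on a graph with $\binom NM$ vertices. The resulting conditions are only sufficient, because open-loop motion can turn the state into a direction where the next access is more effective. The paper \cite{KQ} closes with two questions: what can be done when its search fails, and how to accommodate packet dropouts. For random dropouts, \cite{KQloss} gives an exact test for each fixed period by a search over joint allocations. Randomized policies are studied in \cite{Prob}, and contractive cycles under losses in \cite{Lossy}. We know of no earlier test for general vector plants that is nearly necessary and sufficient over all periods. The underlying quantity is a lower joint spectral radius, which in general is discontinuous \cite{BM} and cannot be approximated algorithmically \cite{TB}.

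Our starting point is that \emph{a denied request looks to the plant like a lost packet}. If packets are lost with probability $p>0$, one denial multiplies the second moment of the state by at most $1/p$, however delicate the access pattern is. This observation decouples the plants, and it also makes the lower spectral radius tractable.

Our contributions are the following.
\begin{itemize}
\item[$\circ$] We define a critical access rate $r_i$ for each plant, and put $R=\sum_i r_i$. A static stabilizing policy requires $R<M$. On a lossy channel a periodic one exists if $R\le M-(\sqrt{2\ln\kappa}+2)\sqrt M$ (Theorem~\ref{t:law}). The margin does not depend on the number or the orders of the plants. It depends on the loss probability only through $\ln\ln(1/p)$.
\item[$\circ$] Over plants of unrestricted order, and for large $\kappa$ and $M$, the coefficient of $\sqrt M$ is optimal to within $4$. On the lossless channel of \cite{KQ}, arbitrarily small loads can require arbitrarily many slots (Theorem~\ref{t:sharp}). For plants drawn from a fixed distribution, the load nevertheless gives the capacity to first order, with or without losses (Proposition~\ref{p:lln}).
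\item[$\circ$] On a lossy channel, for rational data and invertible non-resonant $A_i$, the rates $r_i$ and the optimal decay rate are computable (Theorem~\ref{t:comp}). Non-existence of a stabilizing policy of \emph{any} period can thus be certified, except when the optimal decay rate is exactly zero.
\end{itemize}

Several ideas come from elsewhere. Replacing a per-step constraint by an average one is Whittle's relaxation \cite{Whittle}, and duty-cycle bounds of this kind appear in sensor scheduling \cite{Han}. Letting each user follow its own plan and trimming the overflow gives square-root gaps for finite-state restless bandits with additive rewards, under a synchronization hypothesis \cite{Hong}. Random offsets go back at least to \cite{LMR}, and margins of the form $\sqrt{2\ln(\text{cost ratio})}\sqrt{\text{load}}$ are familiar from call centers \cite{BMR}. Conditioning on a run of losses is the standard source of necessary conditions in \cite{Sinopoli}.

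The paper is arranged as follows. We set up the problem in \S\ref{s:prelim} and construct our policies in \S\ref{s:policy}. The margin is shown to be optimal in \S\ref{s:sharp}, and computation is treated in \S\ref{s:comp}. An example is worked out in \S\ref{s:ex}, and open questions are listed in \S\ref{s:concl}. The theorems and the proposition are proved in \S\ref{s:proofs}.

We write $\rho(\cdot)$ for the spectral radius, $\norm{\cdot}_F$ for the Frobenius norm and $y_+=\max\{y,0\}$. A \emph{word} $w$ is a finite string of zeros and ones. Its length is $|w|$, its number of ones is $|w|_1$, and $\dens(w)=|w|_1/|w|$. Products and powers of words denote concatenation. For a Poisson variable $X_\lambda$ with mean $\lambda$ we put
\[
\Psi(\lambda,k)=\E(X_\lambda-k)_+ .
\]

\section{Preliminaries}\label{s:prelim}

The plants are
\begin{equation}\label{e:plant}
x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad x_i(t)\in\mathbb R^{d_i},\quad i=1,\dots,N,
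\end{equation}
with given gains $K_i$. We put $F_i=A_i+B_iK_i$. A \emph{static policy} is a sequence of sets $\gamma(t)\subset\{1,\dots,N\}$ with $|\gamma(t)|\le M$, chosen in advance. The input is $u_i(t)=K_ix_i(t)$ if $i\in\gamma(t)$ and the packet is delivered. Otherwise $u_i(t)=0$.

\begin{rem}
In \cite{KQ} exactly $M$ plants are served at each time. We allow a slot to stay idle, which amounts to letting a controller withhold its packet. Our constructions use this freedom. Our negative results hold under either convention.
\end{rem}

\begin{assump}\label{a:channel}
Each packet of plant $i$ is lost with probability $p_i\in[0,1[$, independently over time. Losses of different plants may be correlated.
\end{assump}

\begin{assump}\label{a:plant}
Each plant is unstable in open loop, $\rho(A_i)\ge1$, and is mean-square stable when always served:
\[
\beta_i:=-\ln\rho\bigl((1-p_i)F_i\otimes F_i+p_iA_i\otimes A_i\bigr)>0 .
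\]
\end{assump}

Both assumptions are in force throughout. We call the channel \emph{lossy} if every $p_i$ is positive. A policy is \emph{stabilizing} if $\E\norm{x_i(t)}^2\to0$ for every $i$ and every initial state. When all $p_i$ vanish, this is the global asymptotic stability studied in \cite{KQ}.

\begin{prob}\label{prob}
Given the plants, the gains and the loss probabilities, determine for which $M$ a stabilizing static policy exists, and construct one.
\end{prob}

\subsection{Individual plants and access words}

A word $w$ of length $n$ prescribes the times in $\{0,\dots,n-1\}$ at which a plant is served. Let $\Phi_i(w)$ be the resulting random transition matrix of plant $i$. Its factor at time $t$ is $F_i$ if $w_t=1$ and the packet is delivered, and $A_i$ otherwise. Define
\[
Z_i(w)=\E\norm{\Phi_i(w)}_F^2 .
\]

\begin{fact}\label{f:sub}
We have $Z_i(uv)\le Z_i(u)Z_i(v)$ and $\lim_k k^{-1}\ln Z_i(w^k)=\ln\rho\bigl(\E[\Phi_i(w)\otimes\Phi_i(w)]\bigr)$. In particular, $n^{-1}\ln Z_i(1^n)\to-\beta_i$.
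\end{fact}

The first claim follows from independence. For the second, note that $\E[\Phi_i(w^k)\otimes\Phi_i(w^k)]$ is the $k$-th power of $\E[\Phi_i(w)\otimes\Phi_i(w)]$. Its norm is at most $Z_i(w^k)$, and $Z_i(w^k)$ is a fixed linear function of it.

\begin{fact}\label{f:del}
Let $p_i>0$. If $w'$ is obtained from $w$ by changing $k$ ones to zeros, then $Z_i(w')\le p_i^{-k}Z_i(w)$.
\end{fact}

Indeed, these $k$ packets are all lost with probability $p_i^k$, and conditionally on that event $\Phi_i(w)$ has the law of $\Phi_i(w')$.

\begin{defn}\label{d:rate}
A word $w$ is \emph{contractive} for plant $i$ if $Z_i(w)<1$. The \emph{critical access rate} of the plant is
\[
r_i=\inf\{\dens(w)\mid w\text{ is contractive for plant }i\}.
\]
\end{defn}

Long words $1^n$ are contractive. No word $0^n$ is, since $Z_i(0^n)\ge\rho(A_i)^{2n}\ge1$.

\subsection{The NCS and its load}

A tuple $(w_1,\dots,w_N)$ of words of a common length is \emph{admissible} if at most $M$ of the words have a one in any given position.

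\begin{obsvn}\label{o:words}
A stabilizing static policy exists if and only if there is an admissible tuple with each $w_i$ contractive for plant $i$. Repeating such a tuple gives a periodic policy under which every $\E\norm{x_i(t)}^2$ decays exponentially.
\end{obsvn}

To see this, take a long initial segment of the policy in one direction, and use Fact~\ref{f:sub} in the other. Randomizing the policy independently of the states and losses does not help. If the mean of $\sum_iZ_i$ over the random policy is less than $1$, then so is its value for some realization.

We summarize the NCS by two numbers, its \emph{load} $R$ and, on a lossy channel, its \emph{fragility} $\kappa$:
\[
R=\sum_{i=1}^N r_i,\qquad \kappa=\max_i\frac{\ell_i}{\beta_i},\qquad\text{where }\ell_i=\ln(1/p_i).
\]
One denied request costs at most $\ell_i$ in $\ln Z_i$, and one step of uninterrupted service earns $\beta_i$. Thus $\kappa$ extra accesses pay for one denial. Fact~\ref{f:del} gives $Z_i(1^n)\ge p_i^n$, so $\kappa\ge1$.

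\section{Stabilizing periodic policies at nearly full load}\label{s:policy}

Let the channel be lossy. Suppose that some $\lambda>0$ satisfies
\begin{equation}\label{e:erlang}
R<\lambda(1-\kappa b),\qquad\text{where } b=\frac{\Psi(\lambda,M-1)}{M+1}.
\end{equation}
Here $\lambda$ will bound the total rate of requests, and $b$ the probability that a request is denied. Fix $\theta$ with $\kappa b<\theta<1$ and $R<(1-\theta)\lambda$. Fix contractive words $u_i$ with $\sum_i\dens(u_i)\le(1-\theta)\lambda$.

\begin{algo}[Construction of a periodic policy]\label{alg}
The inputs are $\theta$, the words $u_i$, a frame length $L$ and a number of frames $J$.

\emph{Step I: give each plant a reserve.} Put $\tau_i=\theta\min\{1,\dens(u_i)/(1-\theta)\}$. Form the word of length $L$
\[
w_i=1^{\lfloor\tau_iL\rfloor}\,u_i^{k_i}\,0^{e_i},\qquad 0\le e_i<|u_i| .
\]

\emph{Step II: superpose the requests.} In each of $J$ frames, each plant requests access according to a uniformly random cyclic rotation of $w_i$. At a time with at most $M$ requests, grant them all. Otherwise grant a uniformly random set of $M$ of them. All these choices are independent, and are made offline.

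\emph{Step III.} Output the periodic policy that repeats the granted allocation of length $JL$.
\end{algo}

\begin{theorem}\label{t:law}
Consider the NCS of \S\ref{s:prelim}.
\begin{enumerate}
\item[(i)] If a stabilizing static policy exists, then $R<M$.
\item[(ii)] If the channel is lossy and \eqref{e:erlang} holds, then a stabilizing periodic policy exists. For all large enough $L$ and $J$, Algorithm~\ref{alg} outputs one with probability at least $1/2$.
\item[(iii)] On a lossy channel, \eqref{e:erlang} holds for some $\lambda$ whenever
\begin{equation}\label{e:sqrt}
R\le M-\bigl(\sqrt{2\ln\kappa}+2\bigr)\sqrt M .
\end{equation}
\end{enumerate}
\end{theorem}

For bounded $\kappa$, the least number of slots is therefore $R+O(1+\sqrt R)$. This answers Problem~\ref{prob} up to the margin in \eqref{e:sqrt}. The dependence on the loss probability is very weak. If $M=1000$ and all $\beta_i\ge1/2$, then $R\le870$ suffices for $p_i=10^{-2}$, and $R\le850$ suffices for $p_i=10^{-9}$.

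\begin{rem}
The words $u_i$ are found one plant at a time, and Step II takes $O(NLJ)$ operations. There is no search over the $\binom NM$ allocations. The output can be checked plant by plant, using Fact~\ref{f:sub}.
\end{rem}

\begin{rem}\label{r:dwell}
Alternating long runs of zeros and ones shows that $r_i\le\hat r_i$, where
\[
\hat r_i=\frac{2\ln\rho(A_i)}{2\ln\rho(A_i)+\beta_i}.
\]
A dwell-time certificate, such as a $T$-contractive cycle when $p_i=0$, charges at least $2\ln\rho(A_i)$ per idle step and credits at most $\beta_i$ per access. It therefore needs $\sum_i\hat r_i<M$. We show in \S\ref{s:ex} that this sum can be several times larger than $R$.
\end{rem}

\section{Optimality of the margin}\label{s:sharp}

One might hope to remove the margin by coordinating the plants more carefully than Algorithm~\ref{alg} does. The next result shows that some plants produce Poisson-like congestion whatever the scheduler does.

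\begin{theorem}\label{t:sharp}
Let $p\ge0$ and $\beta>0$ satisfy $pe^\beta<1/3$. Put $\bar\kappa=\ln(1/p)/\beta$, with $\bar\kappa=\infty$ if $p=0$. Let $0<\bar R<M$ satisfy
\begin{equation}\label{e:fail}
(\bar\kappa-1)\,\Psi(\bar R,M)>3(M-\bar R).
\end{equation}
Then there is an NCS with $p_i=p$, $\beta_i\ge\beta$, Schur stable $F_i$ and load $R\le\bar R$ that has no stabilizing static policy with $M$ slots. No bound is claimed on the orders or the input dimensions of its plants.

Condition \eqref{e:fail} holds in each of the following cases:
\begin{enumerate}
\item[(a)] $p=0$, for all $0<\bar R<M$;
\item[(b)] $p>0$, $\bar\kappa>e^2$ and $\bar R=M-(\sqrt{2\ln\bar\kappa}-2)\sqrt M$, for all sufficiently large $M$.
\end{enumerate}
\end{theorem}

In case (b) the NCS has $\kappa\le\bar\kappa$. So \eqref{e:sqrt} is no longer sufficient if $+2$ is replaced by $-2$. Case (a) shows that losses are essential to Theorem~\ref{t:law}. On the ideal channel, no positive bound on the load is sufficient, even for arbitrarily fast closed loops.

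This failure needs plants that are tailored to $N$. For plants sampled from a fixed distribution, as in the large-scale experiment of \cite{KQ}, the load still gives the leading term.

\begin{proposition}\label{p:lln}
Fix the state and input dimensions, and let $p_i=p\in[0,1[$. Draw the triples $(A_i,B_i,K_i)$ independently from one distribution under which Assumption~\ref{a:plant} holds almost surely. Let $M_N$ be the least number of slots with which the first $N$ plants have a stabilizing static policy. Then $M_N/N\to\E r_1$ almost surely.
\end{proposition}

\section{Algorithmic computation of the critical rates}\label{s:comp}

Every contractive word gives an upper bound on $r_i$. To rule out stabilizing policies we need lower bounds. Define the \emph{optimal exponent} of the NCS by
\[
\sigma=\inf\Bigl\{\max_i\frac{\ln Z_i(w_i)}{|w_i|}\Bigm|(w_1,\dots,w_N)\text{ is admissible}\Bigr\}.
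\]
By Observation~\ref{o:words}, a stabilizing static policy exists if and only if $\sigma<0$.

\begin{defn}\label{d:nonres}
An invertible matrix is \emph{non-resonant} if no quotient $\mu_1\mu_2/(\mu_3\mu_4)$ of its eigenvalues, with repetitions allowed, is a root of unity other than $1$.
\end{defn}

This is a non-pathological sampling condition. It holds if the eigenvalues are positive. It also holds for Lebesgue almost every matrix. Indeed, for each root of unity $\xi\ne1$, the product of all the numbers $\mu_1\mu_2-\xi\mu_3\mu_4$ is a polynomial in the matrix entries that is non-zero at the identity.

\begin{theorem}\label{t:comp}
Let the channel be lossy, let all $A_i,B_i,K_i,p_i$ be rational, and let every $A_i$ be invertible and non-resonant. There is an algorithm that computes each $r_i$, and $\sigma$, to any prescribed accuracy. Consequently, there is an algorithm that decides whether a stabilizing static policy exists and that halts whenever $\sigma\ne0$.
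\end{theorem}

\begin{rem}
The algorithm solves a linear program over blocks of a fixed length, and we bound its error explicitly. We make no claim of efficiency. However, each $r_i$ is computed from one plant, so applying Theorem~\ref{t:law} takes $N$ separate computations.
\end{rem}

\section{Numerical example}\label{s:ex}

Let $p_i=p=0.01$. Let $A_i$ be $\alpha_i$ times the planar rotation by $\pi/4$, with $1<\alpha_i\le1.1$. Take $B_i=A_i(1,0)^\top$ and $K_i=(-1,0)$. Then $F_i=A_iG$ with $G=\operatorname{diag}(0,1)$. We claim that
\[
r_i=\frac{4\ln\alpha_i}{\ln(1/p)}.
\]

For the upper bound, note that accesses two steps apart erase the two coordinates in turn. Hence the word $(10)^{2k}0^j$, of length $n=4k+j$, has $Z_i=2\alpha_i^{2n}p^k$. Such words are contractive at densities arbitrarily close to the claimed value, which is below $1/2$.

For the lower bound, let $X\succeq0$. Then
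\[
\det\bigl(pX+(1-p)GXG\bigr)=pX_{11}X_{22}-p^2X_{12}^2\ge p\det X .
\]
So $\det\E[\Phi_i(w)\Phi_i(w)^\top]\ge\alpha_i^{4|w|}p^{|w|_1}$, and $Z_i(w)\ge2\alpha_i^{2|w|}p^{|w|_1/2}$ for every word $w$. This proves the claim.

A direct calculation gives $\beta_i=-\ln z-2\ln\alpha_i$, where $z\approx0.4952$ is the dominant root of
\[
z^3-\tfrac12(1+p)z^2+\tfrac12p(1+p)z-p^2 .
\]
Hence $\kappa<9$. Suppose that $\sum_i\ln\alpha_i=953$, which corresponds to about $10^4$ plants or more. Then $R\approx827.8$. By Theorem~\ref{t:law}, at least $828$ slots are necessary and $955$ are sufficient. A dwell-time certificate needs more than $\sum_i\hat r_i\approx2712$ slots.

\section{Concluding remarks}\label{s:concl}

On a lossy channel, static schedulability is governed by a sum of individual access rates, up to a square-root margin that is optimal in the worst case. Three questions remain open. The plants in Theorem~\ref{t:sharp} have very large orders, and a smaller margin may suffice when the order is fixed. Theorem~\ref{t:comp} leaves out singular and resonant $A_i$, and does not decide the case $\sigma=0$. Finally, our necessary conditions do not apply to policies that observe the states or the losses.

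\section{Proofs of results}\label{s:proofs}

We use Hoeffding's inequality \cite{Hoeffding} in the following form. A sum of $n$ independent $[0,1]$-valued variables exceeds its mean by at least $s$ with probability at most $e^{-2s^2/n}$.

\begin{proof}[Proof of Theorem~\ref{t:law}]
(i) Take an admissible tuple of contractive words $w_i$. For large $k$ the word $w_i^k0$ is also contractive, and its density is strictly smaller than that of $w_i$. Hence $R<\sum_i\dens(w_i)\le M$.

(ii) Let $a_i=\dens(w_i)$ for the words of Step I. We have
\[
a_i\le\tau_i+\dens(u_i)\le\frac{\dens(u_i)}{1-\theta}\qquad\text{and}\qquad a_i\le1 .
\]
Therefore
\begin{equation}\label{e:rates}
\sum_ia_i\le\lambda,\qquad a_i\le\tau_i/\theta .
\end{equation}
Each $\tau_i$ is positive, because $u_i$ contains a one. Put
\[
\varepsilon=\tfrac12\Bigl(\frac1\kappa-\frac b\theta\Bigr)\min_i\tau_i>0 .
\]

\emph{The reserve.} Any rotation $\tilde w$ of $w_i$ splits into at most two runs of ones of total length $\lfloor\tau_iL\rfloor$, whole copies of $u_i$, and at most three words shorter than $u_i$. By Fact~\ref{f:sub}, $\ln Z_i(\tilde w)\le-\beta_i\tau_iL+o(L)$ as $L\to\infty$, uniformly over rotations. By \eqref{e:rates},
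\[
\beta_i\tau_i\ge\frac{\ell_i\tau_i}{\kappa}\ge\ell_i\Bigl(\frac{b\tau_i}\theta+2\varepsilon\Bigr)\ge\ell_i(ba_i+2\varepsilon).
\]
So for all large $L$, all $i$ and all rotations,
\begin{equation}\label{e:reserve}
\ln Z_i(\tilde w)\le-\ell_i(ba_i+\varepsilon)L .
\end{equation}

\emph{The denials.} At a fixed time, the plants make requests independently, with probabilities $a_1,\dots,a_N$. Let $S$ be the number of requests by plants other than $i$. Given $S$, a request of plant $i$ is denied with probability
\[
\frac{(S+1-M)_+}{S+1}\le\frac{(S-(M-1))_+}{M+1}.
\]
A convex function $f$ satisfies $f(k)\ge f(0)+k(f(1)-f(0))$ at all integers $k\ge0$. So replacing a Bernoulli summand by an independent Poisson summand of the same mean does not decrease the expectation of a convex function of the sum. Doing this for each summand and using \eqref{e:rates} gives $\E(S-(M-1))_+\le\Psi(\lambda,M-1)$. Hence the expected number of denials of plant $i$ in one frame is at most $ba_iL$.

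The frames are independent, and the number of denials of a plant in a frame lies in $[0,L]$. Let $J\ge\ln(2N)/(2\varepsilon^2)$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ every plant $i$ suffers $D_i<(ba_i+\varepsilon)LJ$ denials in total. On this event, Facts~\ref{f:sub} and~\ref{f:del} together with \eqref{e:reserve} show that the granted word $w_i'$ satisfies
\[
\ln Z_i(w_i')\le-\ell_i(ba_i+\varepsilon)LJ+\ell_iD_i<0 .
\]
The granted tuple is admissible, so Observation~\ref{o:words} applies.

(iii) Put $x=1+\sqrt{2\ln\kappa}$, $k=M-1$ and $\lambda=k-x\sqrt k$. Since $R\ge0$, condition \eqref{e:sqrt} forces $\sqrt M\ge2$. It also gives
\[
\lambda\ge M-1-x\sqrt M\ge R+\sqrt M-1\ge R+\tfrac12\sqrt M .
\]
Let $u=x/\sqrt k\in\,]0,1[$ and $s=\ln(k/\lambda)=-\ln(1-u)$. Then $s\ge u+u^2/2$. The inequality $y_+\le e^{sy-1}/s$ yields
\[
\Psi(\lambda,k)\le\frac{e^{-1}}{s}\,e^{k-\lambda-sk}\le\frac{\sqrt k}{x}\,e^{-1-x^2/2}\le\frac{e^{-3/2}\sqrt k}{\kappa}.
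\]
Since $\lambda\le M+1$, we get $\lambda\kappa b\le\kappa\Psi(\lambda,k)<\frac14\sqrt M<\lambda-R$. This is \eqref{e:erlang}.
\end{proof}

The proof of Theorem~\ref{t:sharp} needs an elementary estimate.

\begin{lemma}\label{l:bern}
If $Y_1,\dots,Y_q$ are independent Bernoulli variables with means $y_h$, then
\[
\Pp\Bigl(\sum_hY_h\ne1\Bigr)\ge\tfrac13\bigl(1-\max_hy_h\bigr).
\]
\end{lemma}

\begin{proof}
Suppose that the largest mean is $y_1\ge1/2$. Given the other variables, at most one value of $Y_1$ makes the sum equal to $1$. So the probability is at least $1-y_1$.

Otherwise $z_h=y_h/(1-y_h)\le1$ for all $h$, and hence $1+z_h\ge2^{z_h}$. With $s=\sum_hz_h$, we obtain $\Pp(\sum_hY_h=1)=s/\prod_h(1+z_h)\le s2^{-s}<2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
The idea is to make plant $i$ demand one value of the $i$-th base-$q$ digit of time. The scheduler may choose that value as a function of the lower digits, but the demands remain independent.

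\emph{Parameters.} By \eqref{e:fail} we can choose $\beta_0>\beta$ and $g>0$ such that
\[
\xi:=pe^{\beta_0}\le\tfrac13,\qquad e^{-g}\ge\xi,\qquad \frac g{\beta_0}\Psi(\bar R,M)>3(M-\bar R).
\]
If $p>0$, take $\beta_0$ close to $\beta$ and $g=\ln(1/p)-\beta_0$. If $p=0$, take $g$ large. For integers $j,v\ge0$ define
\begin{align*}
\zeta(j)&=\exp\bigl(g\mathbf 1_{\{j\ne1\}}-\beta_0(j-1)\bigr)=e^{g+\beta_0}e^{-\beta_0j}-(e^g-1)\mathbf 1_{\{j=1\}},\\
\omega(v)&=(1-p)^{-v}\Bigl[e^{g+\beta_0}(e^{-\beta_0}-p)^v-(e^g-1)\,v\,(-p)^{v-1}\Bigr].
\end{align*}
Here $0^0=1$, and the last term is zero when $v=0$. The identity $\sum_v\binom jvp^{j-v}z^v=(p+z)^j$ and its derivative at $z=-p$ give
\begin{equation}\label{e:thin}
\E\,\omega(V)=\zeta(j)\qquad\text{if }V\sim\mathrm{Bin}(j,1-p).
\end{equation}

We check that $\omega\ge0$. This is clear for even $v$. For odd $v$ the square bracket equals
\[
e^{g-\beta_0(v-1)}\bigl[(1-\xi)^v-(1-e^{-g})\,v\,\xi^{v-1}\bigr].
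\]
It is non-negative because $1-e^{-g}\le1-\xi$ and $(1-\xi)^{v-1}\ge(2\xi)^{v-1}\ge v\xi^{v-1}$. Also $\omega(v)\to0$ as $v\to\infty$, since $p<1/3$.

Take an integer $q$, put $N=\lfloor\bar Rq\rfloor$, and let $S\sim\mathrm{Bin}(N,1/q)$. By the Poisson limit theorem and Fatou's lemma, for large $q$ we have
\begin{equation}\label{e:choice}
\omega(q)<1,\qquad\frac{\beta_0(q-1)-g}q\ge\beta,\qquad\frac g{\beta_0}\E(S-M)_+>3\Bigl(M-\frac Nq\Bigr).
\end{equation}
Fix such a $q$, and let $L=q^N$.

\emph{The plants.} Fix $i\in\{1,\dots,N\}$. For $0\le c<q^{i-1}$ and $0\le h<q$, let
\[
C_{c,h}=\{t\in\{0,\dots,L-1\}\mid t\equiv c+hq^{i-1}\ \ (\mathrm{mod}\ q^i)\}.
\]
A \emph{tile} is a set that consists, for some $c$, of one element from each of $C_{c,0},\dots,C_{c,q-1}$. A \emph{tiling} $\T$ is a partition of $\{0,\dots,L-1\}$ into $L/q$ tiles. For a word $v$ of length $L$, write $v(Q)=\sum_{t\in Q}v_t$ and $\Omega_\T(v)=\prod_{Q\in\T}\omega(v(Q))$.

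The state space of plant $i$ has an orthonormal basis $e_{\T,v}$, indexed by the tilings $\T$ and the words $v$ of length less than $L$. For $a\in\{0,1\}$ define
\[
H_ae_{\T,v}=\begin{cases}e_{\T,va}&\text{if }|v|<L-1,\\[2pt]\sqrt{\Omega_\T(va)}\;e_{\T,\emptyset}&\text{if }|v|=L-1.\end{cases}
\]
Set $A_i=H_0$, $B_i=I$ and $K_i=H_1-H_0$, so that $F_i=H_1$. Thus the plant records its deliveries over a window of length $L$, rescales its state, and starts again.

Let $w=y_1\cdots y_k$ with all $|y_j|=L$. The tiles of a tiling are disjoint, so independence and \eqref{e:thin} give
\begin{equation}\label{e:exact}
\E\norm{\Phi_i(w)e_{\T,\emptyset}}^2=\prod_{j=1}^k\prod_{Q\in\T}\zeta\bigl(y_j(Q)\bigr).
\end{equation}
For an arbitrary word and an arbitrary initial basis vector, the second moment is at most a constant times the same product over the complete windows, which are then shifted in time.

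We read off the required properties. The matrix $A_i$ is unstable because $\omega(0)>1$, and $F_i$ is Schur stable because $\omega(q)<1$. By \eqref{e:choice}, $\beta_i=-q^{-1}\ln\zeta(q)\ge\beta$.

Next, serve the plant at the times $t$ with $(t\bmod q^i)<q^{i-1}$. Every translate of a tile then contains exactly one access, and $\zeta(1)=1$. So $Z_i$ is bounded on the prefixes of this sequence. Appending a fixed long run of ones makes all these prefixes contractive. Hence $r_i\le1/q$, and $R\le N/q\le\bar R$.

\emph{No policy is stabilizing.} Suppose that $(w_1,\dots,w_N)$ is an admissible tuple of contractive words. After taking powers, their length $n$ is a multiple of $L$. Fix $i$. For a tiling $\T$, count the pairs of a window and a tile of $\T$ in which $w_i$ does not have exactly one access, and call this number $E_i(\T)$. The right side of \eqref{e:exact} is at most $Z_i(w_i)<1$. Taking logarithms,
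\begin{equation}\label{e:bad}
gE_i(\T)<\beta_0\bigl(|w_i|_1-n/q\bigr).
\end{equation}

Choose $\T$ at random by ordering each class $C_{c,h}$ uniformly and independently, and grouping the elements with the same $c$ and the same rank. For each $c$ this gives $L/q^i$ tiles. Each of them picks independent uniform elements of $C_{c,0},\dots,C_{c,q-1}$.

In each window and for each $c$, select a class $C_{c,h}$ in which $w_i$ has the most accesses. Let $U_i\subset\{0,\dots,n-1\}$ be the union of the selected classes. Let $D_i$ be the number of times in $U_i$ at which plant $i$ is not served. Each class has $L/q^i$ elements, so Lemma~\ref{l:bern} gives $\E E_i(\T)\ge D_i/3$. Averaging \eqref{e:bad} and summing over $i$, we get
\begin{equation}\label{e:upper}
\frac g{\beta_0}\sum_iD_i<3\sum_i\bigl(|w_i|_1-n/q\bigr)\le3n\Bigl(M-\frac Nq\Bigr).
\end{equation}

On the other hand, let $t$ be uniform in one window. Its base-$q$ digits, counted from the start of the window, are independent and uniform. We have $t\in U_i$ exactly when the $i$-th lowest digit equals a prescribed function of the $i-1$ digits below it. So the events $\{t\in U_i\}$ are independent, each with probability $1/q$, and the number that occur has the law of $S$. At most $M$ plants are served at time $t$. Therefore $\sum_iD_i\ge n\,\E(S-M)_+$. Together with \eqref{e:upper}, this contradicts \eqref{e:choice}.

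\emph{The two cases.} Case (a) holds because $\Psi(\bar R,M)>0$. In case (b), put $x=\sqrt{2\ln\bar\kappa}-2>0$, and let $\varphi$ be the standard normal density. The function $se^{-s^2/2}$ is a probability density on $s>0$, with mean $\sqrt{\pi/2}$. The central limit theorem, Fatou's lemma and Jensen's inequality give
\[
\liminf_{M\to\infty}\frac{\Psi(M-x\sqrt M,M)}{\sqrt M}\ge\int_0^\infty s\,\varphi(x+s)\,ds\ge\varphi(x)\,e^{-x\sqrt{\pi/2}}.
\]
Moreover, $\bar\kappa-1\ge(e^2-1)e^{2x+x^2/2}$. The product of the two lower bounds exceeds $2.5\,e^{0.7x}$, which exceeds $3x$. This proves \eqref{e:fail} for large $M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lln}]
Theorem~\ref{t:law}(i) and the strong law of large numbers give $\liminf M_N/N\ge\E r_1$.

Let $r_i^{(L)}$ be the least density of a word of length $L$ that has a contractive power. The word $1^L$ qualifies. These are Borel functions of the plant data, and $r_i^{(k!)}$ decreases to $r_i$ as $k\to\infty$.

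Fix $L$. Let each plant repeat a minimizing word with an independent uniform offset. By Fact~\ref{f:sub}, this stabilizes the plant whatever the offset. By Hoeffding's inequality and a union bound over the $L$ residues, some choice of offsets never uses more than $\sum_ir_i^{(L)}+\sqrt{N\ln(2L)}$ slots. Hence $\limsup M_N/N\le\E r_1^{(L)}$ almost surely. Now take $L=k!$ and use dominated convergence.
\end{proof}

For Theorem~\ref{t:comp} we use two published results.
\begin{itemize}
\item[$\circ$] \emph{Schmidt's theorem} \cite{Schmidt}. Consider a non-zero complex linear recurrence sequence of order at most $n$, in which no quotient of two distinct characteristic roots is a root of unity. It has at most $\Lambda(n)$ zeros, where $\Lambda(n)$ is an explicit integer depending only on $n$.
\item[$\circ$] \emph{Borel's fixed point theorem} \cite[Theorem 10.4]{Borel}. A connected solvable algebraic group acting on a non-empty complex projective variety has a fixed point.
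\end{itemize}
The next lemma is a form of quasi-multiplicativity, as in \cite{Feng}. The difference is that the connecting word is chosen by the scheduler and not by us. We extend the notation $\Phi$ and $Z$ to pairs of complex matrices.

\begin{lemma}\label{l:connect}
Let $A$ and $F$ be complex matrices of order at most $d$, with no common invariant subspace other than zero and the whole space. Let $A$ be invertible and non-resonant, and let $0<p<1$. Put $k_0=d(\Lambda(d^2)+1)$. Then every word $u$ with $|u|_1\ge k_0$ satisfies
\[
c(u):=\min_{\norm x=\norm y=1}\E|y^*\Phi(u)x|^2>0,
\]
and $Z(vuv')\ge c(u)Z(v)Z(v')$ for all words $v,v'$.
\end{lemma}

\begin{proof}
Put $G=A^{-1}F$ and $G_t=A^{-t}GA^t$. We claim that a proper non-zero subspace $V$ is invariant under $G_t$ for at most $\Lambda(d^2)$ values of $t$.

Suppose otherwise. For $x\in V$ and $y\perp V$, the sequence $y^*G_tx$ is a linear recurrence of order at most $d^2$. Its characteristic roots are quotients of eigenvalues of $A$. By non-resonance and Schmidt's theorem, it vanishes identically. So $V$ is invariant under all $G_t$, $t\in\mathbb Z$.

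The subspaces of dimension $\dim V$ that are invariant under all $G_t$ form a non-empty projective variety. It is preserved by $A$ and $A^{-1}$, and hence by the Zariski closure of $\{A^t\mid t\in\mathbb Z\}$. The identity component of this commutative group contains $A^s$ for some $s\ge1$. By Borel's theorem, some subspace $V'$ in the variety is invariant under $A^s$. The map $z\mapsto z^s$ is injective on the spectrum of $A$, with non-zero derivative there, so $A$ is a polynomial in $A^s$. Thus $V'$ is invariant under $A$ and under $F=AG$. This contradiction proves the claim.

Let $n=|u|$. If the pattern of deliveries is $\delta$, then $\Phi(u)=A^nG_{n-1}^{\delta_{n-1}}\cdots G_0^{\delta_0}$. Every pattern with $\delta_t\le u_t$ for all $t$ has positive probability. Fix $x\ne0$, and let $V_t$ be the span of the vectors $G_{t-1}^{\delta_{t-1}}\cdots G_0^{\delta_0}x$ over these patterns. Then $V_{t+1}=V_t+G_tV_t$ if $u_t=1$, and $V_{t+1}=V_t$ otherwise.

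By the claim, the dimension of $V_t$ increases at least once in every $\Lambda(d^2)+1$ accesses, until $V_t$ is the whole space. So the possible values of $\Phi(u)x$ span the whole space, and $c(u)>0$ by compactness.

Finally, sum the defining inequality of $c(u)$ over the rows of a matrix $X$ and the columns of a matrix $Y$. This gives $\E\norm{X\Phi(u)Y}_F^2\ge c(u)\norm X_F^2\norm Y_F^2$. Take $X=\Phi(v')$ and $Y=\Phi(v)$, and use independence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:comp}]
\emph{Irreducible factors.} Bring each pair $(A_i,F_i)$ to block triangular form over $\mathbb C$, with irreducible diagonal pairs $(A_{ij},F_{ij})$. This can be done effectively with algebraic numbers, for instance by Tarski's decision procedure. The matrices $A_{ij}$ are invertible and non-resonant. Let $\Phi_{ij}$ and $Z_{ij}>0$ correspond to these pairs. There is a constant $C$ such that
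\begin{equation}\label{e:factors}
Z_{ij}(w)\le CZ_i(w),\qquad\lim_kk^{-1}\ln Z_i(w^k)\le\max_j\ln Z_{ij}(w).
\end{equation}
The first inequality is clear. For the second, use Fact~\ref{f:sub}. In the new basis, $\E[\Phi_i\otimes\Phi_i]$ is block triangular with diagonal blocks $\E[\Phi_{ij}\otimes\Phi_{ij'}]$. Their norms are at most $\sqrt{Z_{ij}Z_{ij'}}$ by the Cauchy--Schwarz inequality.

\emph{A linear program.} Take $k_0$ from Lemma~\ref{l:connect} with $d=\max_id_i$. Let $W\ge k_0$, and let $L$ be a multiple of $W$. Define
\[
s_L=\min_\pi\max_{i,j}\frac1L\sum_y\pi_y\ln Z_{ij}(y_i),
\]
where $\pi$ ranges over the probability vectors on the admissible tuples $y=(y_1,\dots,y_N)$ of length $L$. We define three constants, with extrema taken over all $i,j$ as well:
\begin{itemize}
\item[$\circ$] $c_W$ is the minimum of $1$ and the numbers $c(u)$ with $|u|=W$ and $|u|_1\ge k_0$;
\item[$\circ$] $C_W$ is the maximum of $1$ and the numbers $Z_{ij}(u)$ with $|u|=W$;
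\item[$\circ$] $P_L=\max_{0\le n\le L}\norm{A_{ij}^n}_F^2/\rho(A_{ij})^{2n}\ge1$.
\end{itemize}
We shall prove that
\begin{equation}\label{e:lp}
s_L-\eta\le\sigma\le s_L,\qquad\text{where }\eta=\frac{k_0\max_i\ell_i}W+\frac2L\ln\frac{C_WP_L}{c_W}.
\end{equation}
The numbers $s_L$ and $\eta$ are computable. Since $P_L$ grows at most polynomially in $L$, we can make $\eta$ as small as desired by choosing first $W$ and then $L$. So \eqref{e:lp} shows that $\sigma$ is computable.

\emph{The upper bound.} Approximate an optimal $\pi$ by a rational vector. Concatenate the tuples $y$ in these proportions and repeat the result many times. Submultiplicativity and \eqref{e:factors} give $\sigma\le s_L$.

\emph{The lower bound.} Take any admissible tuple. Replacing it by a power does not increase $\ln Z_i(w_i)/|w_i|$. So we may assume that its length $n$ is a multiple of $L$, and as large as we like.

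Cut each $w_i$ into windows of length $W$. Delete all accesses in each window that contains fewer than $k_0$ of them. The new tuple $(w_1',\dots,w_N')$ is admissible. Fact~\ref{f:del}, which holds for the factors too, gives
\begin{equation}\label{e:sparse}
\ln Z_{ij}(w_i')\le\ln Z_{ij}(w_i)+\ell_ik_0n/W .
\end{equation}

Fix $i$ and $j$, and write $Z=Z_{ij}$ and $\rho=\rho(A_{ij})$. Cut $w_i'$ into $n/L$ blocks of length $L$. In each block, mark the first and the last window that contain an access. A block thus has at most two marked windows. Removing the marked windows from $w_i'$ leaves pieces of two kinds: \emph{interior} pieces, each lying between the two marks of one block, and runs of zeros. Let $n_0$ be the total length of these runs. Apply Lemma~\ref{l:connect} at every marked window, and use $Z(0^m)\ge\rho^{2m}$. This gives
\[
Z(w_i')\ge c_W^{2n/L}\,\rho^{2n_0}\prod_{v\text{ interior}}Z(v).
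\]
Each block consists of at most two runs of zeros, at most two marked windows and at most one interior piece. By submultiplicativity,
\[
\prod_{\text{blocks }z}Z(z)\le(C_WP_L)^{2n/L}\,\rho^{2n_0}\prod_{v\text{ interior}}Z(v).
\]
Let $\pi$ be the empirical distribution of the $n/L$ blocks of the tuple $(w_1',\dots,w_N')$. It is the same for all $i$ and $j$. Combining the last two displays with \eqref{e:sparse} and \eqref{e:factors}, we obtain
\[
\frac{\ln Z_i(w_i)}n\ge\frac1L\sum_y\pi_y\ln Z_{ij}(y_i)-\eta-\frac{\ln C}n .
\]
Maximize over $i,j$ and let $n\to\infty$. This proves \eqref{e:lp}. Refining the approximation until it excludes zero decides the sign of $\sigma$ whenever $\sigma\ne0$.

\emph{The critical rates.} Fix $i$ and a rational $a\in[0,1]$, and put
\[
\phi(a)=\inf\{\ln Z_i(w)/|w|\mid\dens(w)\le a\}.
\]
Apply the preceding argument to plant $i$ alone, adding the constraint $\sum_y\pi_y\dens(y)\le a$ to the linear program. Deleting accesses preserves this constraint, and rational vectors are dense among the feasible ones. So $\phi(a)$ is computable.

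If $a>r_i$, then $\phi(a)<0$ by Definition~\ref{d:rate}. If $a<r_i$, then $\phi(a)>0$. Otherwise there would be words of density at most $a$ with $\ln Z_i(w)/|w|$ below any given positive number. Mixing them with a small proportion of long runs of ones would give a contractive word of density less than $r_i$.

Now take an interval that contains $r_i$, starting with $[0,1]$. Approximate $\phi$ in parallel at its two trisection points. At least one of these points differs from $r_i$, so one of the two signs is eventually determined, and the interval shrinks by at least a third. Repeating this step computes $r_i$ to any accuracy.
\end{proof}

\end{document}
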